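\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{Reducing the order statistics of smooth long-range dependent linear sequences to an i.i.d.\ uniform sample when parameters are estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider goodness-of-fit testing for the marginal distribution of a long-range dependent linear sequence with unknown location, scale and coefficients. The filter is assumed invertible, the innovations smooth with Gaussian-type tails, and an upper bound on the strength of the memory is assumed known. We construct a randomized rule which applies a fitted distribution function to the data and then deletes $o(n)$ of the values. The order statistics of the remaining values, extremes included, approach those of an i.i.d.\ uniform sample in total variation. Hence every test of uniformity based on order statistics keeps its classical critical values, for any stationary memory exponent. The resulting Kolmogorov--Smirnov test is consistent and detects regular contaminations of order $n^{-1/2}$ outside an explicit finite-dimensional space.
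\end{abstract}

\noindent{\bf Short title:} An i.i.d.\ reduction for LRD samples

\section{Introduction and statement of results}

Let $\epsilon_i$, $i\in\mathbb Z$, be i.i.d.\ with mean zero, and let
\begin{equation}\label{model}
X_i=\sum_{k\ge0}c_k\epsilon_{i-k},\qquad \E X_i^2=1,\qquad |c_k|\le C(k+1)^{-\beta},
\end{equation}
where $\beta\in(1/2,1)$. If $c_k$ behaves like $k^{-\beta}$, the covariances are not summable and the sequence is long-range dependent (LRD). A slowly varying factor in $c_k$ can be absorbed by decreasing $\beta$ slightly. Write $F$ and $f$ for the distribution function and the density of $X_0$. We observe
$$Y_i=\sigma X_i+\mu,\qquad 1\le i\le n,$$
with $\mu$ and $\sigma>0$ unknown, and we wish to test that $F$ is a given distribution. The coefficients and the law of the innovations are not specified.

For independent data and known parameters, the probability integral transform produces a uniform sample. All the classical tests are calibrated on that one model. Even weak positive dependence makes many of them reject too often \cite{GM}. Under LRD the empirical process has an expansion whose leading terms are of larger order than $n^{-1/2}$; see \cite{DT,HH,Wu}. Kulik \cite{Kulik} showed that estimating $\mu$ cancels the first term. The rate and the limit of what remains depend on whether $\beta<3/4$ or $\beta>3/4$, on the estimator and on the dependence structure. Related results and tests are given in \cite{BG,CL,KS,LK}. These works establish weak limits for the empirical process or for particular statistics. They do not cover statistics which depend on the fine structure or the extremes of the sample, such as spacings statistics or higher criticism.

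Here we restore the i.i.d.\ calibration for all such tests at once. We make two assumptions.
\begin{itemize}
\item[(A1)] $\epsilon_0$ has density $e^{-V}$, where $V\in C^\infty$, $V^{(j)}$ is bounded for each $j\ge2$, and $\liminf_{|x|\to\infty}V''(x)>0$.
\item[(A2)] There is a sequence $(a_k)_{k\ge0}$ with $\sum|a_k|<\infty$ and $\big(\sum a_kz^k\big)\big(\sum c_kz^k\big)=1$ for $|z|<1$.
\end{itemize}
Every centered finite mixture of normal laws satisfies (A1). Every causal invertible FARIMA filter with $0\le d<1/2$ satisfies (A2). Fix an integer $p\ge1$ such that
\begin{equation}\label{p}
(p+1)(2\beta-1)>1 .
\end{equation}
The integer $p$ is the only information about the dependence that the rule uses.

Let $\cD h=h'$ and $\cS h=(xh)'$ be the generators of changes of location and scale, and put
$$\cN={\rm span}\big(\{\cS f\}\cup\{\cS^j\cD^lf:\ 1\le 2j+l\le p\}\big).$$
If $\beta>3/4$ we may take $p=1$. Then $\cN$ is just the tangent space of the location-scale family. If $F$ is normal, $\cN$ is spanned by the first $\max(p,2)$ derivatives of $f$.

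Choose a basis $v_1,\dots,v_d$ of $\cN$, and functions $\psi_r\in C_c^\infty$ with $\int\psi_rf=0$ and $\int\psi_rv_l=1_{\{r=l\}}$. For $\theta\in\R^d$ define the positive density
$$f_\theta=f\,\frac{1+g_\theta+g_\theta^{2p}}{1+\int g_\theta^{2p}f},\qquad g_\theta=\sum_r\theta_rv_r/f .$$
Fix a constant $s\in(0,1]$, and for large $n$ let
$$K=2^{\lfloor\log_2\log n\rfloor},\quad \kappa=\frac1{\log K},\quad b=\lfloor e^{\sqrt{\log n}}\rfloor,\quad m=\lfloor(1-3\kappa)n\rfloor .$$
The intervals $((j-1)/K,j/K]$ are called cells. Let $e(u)\in\R^K$ be the vector indicating the cell of $u$, and let $A_j$ be the preimage of the $j$th cell under $F$. Let $\Pi$ be the orthogonal projection of $\R^K$ whose kernel is spanned by $(1,\dots,1)$ and the vectors $(\int_{A_j}v)_{j\le K}$, $v\in\cN$. The rule has four steps.

\medskip\noindent{\it Step 1 (splitting).} Independently of the data and of each other, label the indices \emph{pilot}, \emph{spare} or \emph{main}, with probabilities $\kappa,\kappa,1-2\kappa$. Let $M_i$ be the indicator that $i$ is main. Spare observations are not used.

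\medskip\noindent{\it Step 2 (fitting).} Let $\tilde\mu$ and $\tilde\sigma$ be the mean and standard deviation of the pilot observations. Let $\hat\theta_r$ be the pilot average of $\psi_r((Y_i-\tilde\mu)/\tilde\sigma)$. Put
$$\hat f(y)=\tilde\sigma^{-1}f_{\hat\theta}\big((y-\tilde\mu)/\tilde\sigma\big),\qquad U_i=\hat F(Y_i),$$
where $\hat F$ is the distribution function of $\hat f$.

\medskip\noindent{\it Step 3 (whitening).} Let $N=\sum_{i\le n}M_ie(U_i)$. Let $N^{(k)}$, $k\le J=\lfloor n/b\rfloor$, be the same sum over $(k-1)b<i\le kb$. With an independent standard normal vector $Z\in\R^K$, put
$$\xi=\sqrt{K/n}\;\Pi N,\qquad \hat\Sigma=\frac K{bJ}\sum_{k\le J}(\Pi N^{(k)})(\Pi N^{(k)})^T,\qquad \Gamma=(\hat\Sigma+s^2I)^{-1/2}(\xi+sZ).$$
Convert $\Gamma$ into counts $N^*_1,\dots,N^*_K$ with sum $m$ by the dyadic quantile construction. Namely, suppose that a dyadic block $B$ of cells, with halves $B'$ and $B''$, has received $N^*_B$ points. Then $N^*_{B'}$ is the quantile of the binomial$(N^*_B,1/2)$ law at level $\Phi(z_B)$, where $\Phi$ is the standard normal distribution function and
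$$z_B=|B|^{-1/2}\Big(\sum_{j\in B'}\Gamma_j-\sum_{j\in B''}\Gamma_j\Big).$$

\noindent{\it Step 4 (deleting).} In cell $j$, retain $N_j^*$ of the $N_j$ main values $U_i$, chosen at random. Delete all other values.

\medskip
The rule \emph{fails} if $\hat\theta$ is undefined, if $|\hat\theta|>1/\log n$, or if $N^*_j>N_j$ for some $j$. A failure counts as a rejection. Otherwise let $U^*_{(1)}\le\dots\le U^*_{(m)}$ be the retained values. Note that $m/n\to1$.

\begin{thm}\label{thm-null}
Assume {\rm(\ref{model}), (A1), (A2)} and {\rm(\ref{p})}. Then the rule fails with probability tending to $0$. If $V_{(1)}\le\dots\le V_{(m)}$ are the order statistics of $m$ i.i.d.\ uniform variables, then
$$\sup_{B\subset\R^m\ {\rm Borel}}\Big|P\big((U^*_{(1)},\dots,U^*_{(m)})\in B\big)-P\big((V_{(1)},\dots,V_{(m)})\in B\big)\Big|\to0 .$$
\end{thm}

Thus the Kolmogorov--Smirnov, Cram\'er--von Mises, Anderson--Darling, Berk--Jones, higher criticism, spacings and chi-square tests can all be run with their i.i.d.\ tables. The same is true of any combination of them and of any choice among them made from the retained order statistics. No separate limit theorem is needed for any statistic, and there is no change of procedure at $\beta=3/4$.

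Such a result is useful only if departures from the hypothesis survive the rule. We describe what happens under replacement contamination. Suppose that each $X_i$ is independently replaced, with probability $\pi_n$, by an independent \emph{outlier} with density $g_n$, where
\begin{equation}\label{alt}
\pi_n=O(n^{-1/2}),\qquad \sup_n\|g_n\|_\infty<\infty,\qquad \int x^4g_n=O(\log^2n).
\end{equation}
Indices which are not replaced are called \emph{clean}. Let $M_i^c$ be the indicator that $i$ is main and clean. Define
$$\Sigma_n={\rm Cov}\Big(\sqrt{K/b}\sum_{i\le b}M_i^c\,\Pi e(F(X_i))\Big),\qquad d_n=(1-2\kappa)\pi_n\sqrt{Kn}\;\Pi\Big(\int_{A_j}g_n\Big)_{j\le K},$$
and $w_n=(\Sigma_n+s^2I)^{-1/2}d_n$. Let $h_n$ be the function equal to $\sqrt K\,w_{n,j}$ on the $j$th cell.

\begin{thm}\label{thm-alt}
Assume {\rm(\ref{model}), (A1), (A2), (\ref{p})} and contamination satisfying {\rm(\ref{alt})}. Then:
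\begin{itemize}
\item The rule fails with probability tending to $0$, and $\min_jN_j^*/N_j\to1$ in probability.
\item $\Sigma_n\le CI$, where $C$ depends neither on $n$ nor on the contamination.
\item Replace each retained outlier by an independent uniform point of its cell. The total variation distance between the resulting order statistics and those of $m$ i.i.d.\ variables with density $1+h_n/\sqrt m$ tends to $0$.
\end{itemize}
\end{thm}

We have $\|h_n\|_2^2=\sup_u\langle u,d_n\rangle^2/(\langle u,\Sigma_nu\rangle+s^2|u|^2)$. Apart from the term $s^2|u|^2$, this is the best squared signal-to-noise ratio among linear combinations of the projected counts.

\begin{cor}\label{cor}
Apply the Kolmogorov--Smirnov test, with its classical critical value, to the retained sample. Under the assumptions of {\rm Theorem \ref{thm-null}} it has the nominal asymptotic level. Moreover:
\begin{itemize}
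\item[(a)] Its power tends to $1$ against every stationary ergodic sequence with finite positive variance whose marginal law is outside the location-scale family of $F$.
\item[(b)] In {\rm Theorem \ref{thm-alt}}, let $\pi_n=\tau/\sqrt n$ and $g_n=g$, where $\int g^2/f<\infty$ and $g-f\notin\cN$. Then $\lim_{\tau\to\infty}\liminf_{n\to\infty}P({\rm reject})=1$.
\end{itemize}
\end{cor}

Since the retained values come from actual observations, signals far too sparse to affect the cell counts are preserved as well.

\begin{ex}\label{ex}
In Theorem \ref{thm-alt}, let the innovations be normal, let $\pi_n=n^{-\alpha}$ with $1/2<\alpha<1$, and let $g_n$ be the $N(\sqrt{2r\log n},1)$ density. Suppose that for some $q\in(0,1)$,
\begin{equation}\label{DJ}
1-\alpha-(\sqrt q-\sqrt r)_+^2>(1-q)/2 .
\end{equation}
This is the region above the i.i.d.\ detection boundary; see \cite{DJ}. Then higher criticism, applied to the upper tail of the retained sample with its i.i.d.\ critical values, has power tending to $1$.
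\end{ex}

The results are asymptotic, and the tuning sequences have been chosen for convenience of proof. They concern the unordered sample: in their time order the retained values are still dependent. Heavy-tailed innovations are not covered. For $p\ge2$ we do not claim that $\cN$ is the smallest possible space of lost directions.

Total variation comparisons of unordered samples with i.i.d.\ samples were obtained by de Bernardini, Gallesco and Popov \cite{BGP}, for Markov chains on compact spaces whose transition density is uniformly close to $1$. Han and Niles-Weed \cite{HN} obtained such bounds for shuffled independent observations with different laws. Their bounds are uniform in $n$, but do not tend to $0$ for a fixed model, and they do not treat LRD. Removing nuisance parameters by randomization goes back to Durbin \cite{Durbin}, and transforming an estimated empirical process into a distribution-free one goes back to Khmaladze \cite{Khm}. Step 3 combines batch means \cite{Carl} with the Hungarian construction \cite{KMT}, which was used in a similar way for equivalence of experiments in \cite{BCLZ}.

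The main point of the proof is Proposition \ref{prop-cells}. Given the other main values, a missing main value could have come from any spare site. Its conditional density is therefore governed by an average of $\kappa n$ two-sided conditional densities. This average obeys a reduction principle of the Ho--Hsing type. An entropy inequality turns that expansion into a total variation statement.

Below, $c,C,\gamma,\eta$ are positive constants which may change from line to line, and $\|\cdot\|_q$ is the $L^q(P)$ norm when applied to random variables.

\section{Proofs}

The rule is invariant under increasing affine maps of the data, so we take $\mu=0$ and $\sigma=1$. Theorem \ref{thm-null} is the case $\pi_n=0$ of Theorem \ref{thm-alt}, and we work under the assumptions of the latter. Fix $D$ with
$$\frac1{p+1}<D<\min\Big(\frac23,\frac1p,2\beta-1\Big),$$
and put $\delta=n^{-D/2}\log n$ and $\ell=\kappa n$. Then
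$$\bar\rho_h:=\sum_k|c_kc_{k+|h|}|\le C(1+|h|)^{-D},\qquad \sum_h\bar\rho_h^{\,p+1}<\infty,\qquad \delta^{p+1}=O(n^{-1/2-\gamma}).$$
Call a quantity \emph{negligible} if it is $O_P(K^{-A})$ for every $A$. Both $b^{-\gamma}$ and $b^Cn^{-\gamma}$ are negligible.

\subsection{A moment inequality}

By (A1), $V$ is the sum of a uniformly convex function and a bounded function. The Bakry--\'Emery and Holley--Stroock theorems and tensorization (see \cite{BGL}) give, for functions $\Psi$ of countably many innovations,
\begin{equation}\label{LSI}
{\rm Ent}(\Psi^2)\le C\,\E|\nabla\Psi|^2,\qquad \|\Psi-\E\Psi\|_q\le C_q\|\nabla\Psi\|_q\quad(q\ge2).
\end{equation}
The second inequality also holds for Hilbert-valued $\Psi$, with the Hilbert--Schmidt norm of $\nabla\Psi$. For $q=2$ apply the Poincar\'e inequality to each coordinate, and for $q>2$ apply it to $|\Psi-\E\Psi|^{q/2}$. We iterate this inequality, as in \cite{AW}.

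Write $T^i\epsilon=(\epsilon_{i+k})_k$. For a function $G(y,\epsilon)$, let $\partial_k$ denote the derivative in $\epsilon_k$ with $y$ held fixed.

\begin{lem}\label{lem-mom}
Let $G$ be smooth with $\E\,\partial_y^lG(X_0,\epsilon)=0$ for $0\le l<r$. Then, with all derivatives evaluated at $(X_0,\epsilon)$,
$$\Big\|\sum_{i\le n}G(X_i,T^i\epsilon)\Big\|_q\le C\sqrt n\,\Big[\sum_{l<r}\sum_k\|\partial_k\partial_y^lG\|_q+\Big(\sum_{|h|<n}\bar\rho_h^{\,r}\Big)^{1/2}\|\partial_y^rG\|_q\Big].$$
\end{lem}

\begin{proof}
Let $\alpha_i=(c_{i-t})_t\in\ell^2$ and $S_l=\sum_i\partial_y^lG(X_i,T^i\epsilon)\,\alpha_i^{\otimes l}$. For $l<r$ we have $\E S_l=0$ and
$$\nabla S_l=S_{l+1}+\Big(\sum_i\partial_{t-i}\partial_y^lG(X_i,T^i\epsilon)\,\alpha_i^{\otimes l}\Big)_t .$$
By the inequalities of Minkowski and Young, the last term has $L^q$ norm at most $C\sqrt n\sum_k\|\partial_k\partial_y^lG\|_q$. Also $\|S_r\|_q^2\le\sum_{i,j}\bar\rho_{i-j}^{\,r}\|\partial_y^rG\|_q^2$. Apply (\ref{LSI}) $r$ times.
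\end{proof}

\subsection{Two-sided conditional densities}

Put
$$\Lambda(u)=\sum_{k\ge0}\big[V(\epsilon_k+ua_k)-V(\epsilon_k)\big],\qquad Q(u;\epsilon)=\frac{e^{-\Lambda(u)}}{\int e^{-\Lambda}},\qquad p_i(x)=Q(x-X_i;T^i\epsilon).$$
By (A2), the shift $\epsilon\mapsto\epsilon+ua$ adds $u$ to $X_0$ and leaves the other $X_i$ unchanged. Let $\Psi$ be a bounded function of $(X_i)_{i\ne0}$ and let $g$ be bounded. The change of variables formula $\E\chi(\epsilon)=\E[\chi(\epsilon+ua)e^{-\Lambda(u)}]$ gives
$$\E[\Psi g(X_0)Q(-u;\epsilon)]=\E[\Psi g(X_0+u)Q(u;\epsilon)].$$
Integrating over $u$, we obtain
\begin{equation}\label{cond}
\E[\Psi g(X_0)]=\E\Big[\Psi\int gp_0\Big].
\end{equation}
In particular $f(x)=\E p_0(x)$.

By (A1) and (A2), the derivatives of $\Lambda$ of order at least two are bounded, and $\Lambda'(v)-\Lambda'(u)\ge c(v-u)-C$ for $v\ge u$. Hence, if $y^*$ is the smallest maximizer of $p_0$,
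\begin{equation}\label{gauss}
ce^{-C(x-y^*)^2}\le p_0(x)\le Ce^{-c(x-y^*)^2}.
\end{equation}
Further,
$$\partial_k\log Q(u)=\int\big[V'(\epsilon_k+va_k)-V'(\epsilon_k+ua_k)\big]Q(v)\,dv .$$
Consequently, at $u=x-X_0$,
\begin{equation}\label{der}
|\partial_u^lQ|\le C(1+|x-y^*|)^lp_0(x),\qquad |\partial_k\partial_u^lQ|\le C|a_k|(1+|x-y^*|)^{l+1}p_0(x).
\end{equation}

\begin{lem}\label{lem-f}
We have $ce^{-Cx^2}\le f(x)\le Ce^{-cx^2}$ and $|f^{(l)}(x)|\le C_l(1+|x|)^lf(x)$. Moreover, there is $\eta>0$ such that for all $l\ge0$ and $q\ge2$,
\begin{equation}\label{gain}
\E\big[(1+|x-y^*|)^lp_0(x)\big]^q\le C_{l,q}\,f(x)^{1+\eta}.
\end{equation}
\end{lem}

\begin{proof}
The lower bound on $f$ follows from (\ref{gauss}). The upper bound holds because $X_0$ is sub-Gaussian and $f'$ is bounded. To bound $f^{(l)}$, use (\ref{der}) and split the expectation according to whether $|x-y^*|\le C_1(1+|x|)$. For large $C_1$ the complementary part is at most $Cf(x)$.

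For (\ref{gain}), choose $C_0$ such that $H=C_0-\log p_0(x)\ge1+c(x-y^*)^2$. By (\ref{der}), the full gradient with respect to the innovations satisfies $|\nabla H|^2\le CH$. Let $\chi(t)=-\log\E e^{-tH}>0$. The first inequality in (\ref{LSI}), applied to $e^{-tH/2}$, gives
$$\chi(t)-t\chi'(t)\le C\chi'(t),\qquad 1\le t\le2 .$$
Thus $\chi(2)\ge(1+\eta)\chi(1)$, with $\eta$ independent of $x$. This says that $\E p_0(x)^2\le Cf(x)^{1+\eta}$. By (\ref{gauss}), the integrand in (\ref{gain}) is at most $Cp_0(x)^{2(1-t)}$ for any fixed $t\in(0,1)$. Take $t$ small, use Jensen's inequality, and decrease $\eta$.
\end{proof}

We may assume $\eta<1/2$. The functions $f,f',\dots,f^{(p)}$ are linearly independent, as their Fourier transforms show. Choose $\varphi_1,\dots,\varphi_p\in C_c^\infty$ with $\int\varphi_rf^{(l)}=1_{\{r=l\}}$ for $0\le l\le p$. Then $\E\varphi_r^{(l)}(X_0)=(-1)^l1_{\{r=l\}}$. Put
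$$t_r=\frac1n\sum_{i\le n}\varphi_r(X_i),\qquad f^*=f+\sum_{r=1}^pt_rf^{(r)},\qquad F^*(x)=\int_{-\infty}^xf^* .$$
Lemma \ref{lem-mom} gives $\|t_r\|_q\le C\delta^r$.

Now apply that lemma with $r=p+1$ to the $x$-derivatives of
$$G(y,\epsilon)=Q(x-y;\epsilon)-f(x)-\sum_r\varphi_r(y)f^{(r)}(x).$$
The required expectations vanish, because $\E\,\partial_y^lQ(x-X_0;\epsilon)=(-1)^lf^{(l)}(x)$. With $\bar p=n^{-1}\sum_{i\le n}p_i$, (\ref{der}) and Lemma \ref{lem-f} yield the reduction principle
\begin{equation}\label{red}
\E\big|(\bar p-f^*)^{(j)}(x)\big|^q\le Cn^{-q/2}f(x)^{1+\eta},\qquad j=0,1,2.
\end{equation}
Similarly, take $G=\psi-\int\psi f-\sum_r\varphi_r\int\psi f^{(r)}$. Uniformly over functions $\psi$ which are bounded together with their first $p+1$ derivatives by a fixed constant,
\begin{equation}\label{redpsi}
\Big\|\frac1n\sum_{i\le n}\psi(X_i)-\int\psi f^*\Big\|_q\le Cn^{-1/2}.
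\end{equation}

We shall also use the following standard fact. If $(z_i)_{i\le n}$ is a fixed population and $H$ is a uniformly chosen subset of size at least $\ell/2$, then
\begin{equation}\label{samp}
\E\Big|\frac1{|H|}\sum_{i\in H}z_i-\frac1n\sum_{i\le n}z_i\Big|^q\le C_q\,\ell^{-q/2}\,\frac1n\sum_{i\le n}|z_i|^q,\qquad q\ge2 .
\end{equation}
It follows from Hoeffding's comparison with sampling with replacement and the Marcinkiewicz--Zygmund inequality.

\subsection{The fitted density}

Let $\omega=2$ if $p\ge2$, and $\omega=3/2$ if $p=1$. Let $\cG_0$ be the event that there are at least $\ell/2$ pilot indices and at least $\ell/2$ clean spare indices, and that
$$|\tilde\mu|\le\delta,\qquad|\log\tilde\sigma|\le\delta^\omega .$$
Put $\cG=\cG_0\cap\{|\hat\theta|\le1/\log n\}$. For $a>0$ write
$$[h]_a=\max_{j\le2}\ \sup_x\frac{|h^{(j)}(x)|}{e^{ax^2}f(x)} .$$

\begin{lem}\label{lem-fit}
We have $P(\cG)\to1$. Fix a small $a>0$ and $q\ge2$. For large $n$, on $\cG$ we have $\hat f(x)\ge ce^{-ax^2}f(x)$ and $[\hat f]_a\le C$. Moreover,
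$$\hat f-f^*=\sum_{r\le d}\zeta_rv_r+r_n,\qquad \|\zeta1_\cG\|_q\le C\ell^{-1/2},\qquad \big\|[r_n]_a1_\cG\big\|_q\le Cn^{-1/2-\gamma}.$$
\end{lem}

\begin{proof}
Apply Lemma \ref{lem-mom} to $y$ and to $y^2-1$, and use (\ref{alt}) and (\ref{samp}). This gives
$$\tilde\mu=O_P(n^{-D/2}),\qquad \tilde\sigma^2-1=O_P(n^{-D}+n^{-1/2}\log n).$$
By the choice of $D$ and $\omega$, $P(\cG_0)\to1$. We argue on $\cG_0$.

Let $\cT h(x)=\tilde\sigma h(\tilde\sigma x+\tilde\mu)$. Since $|(\log f)'|\le C(1+|x|)$, for large $n$ both $\cT$ and $\cT^{-1}$ are uniformly bounded from the norm $[\cdot]_{a/2}$ to $[\cdot]_a$. The Taylor expansion of $\cT f^*$ in $\log\tilde\sigma$ and $\tilde\mu$ has terms
$$\frac{(\log\tilde\sigma)^j\,\tilde\mu^{\,l}\,t_r}{j!\,l!}\;\cS^j\cD^{l+r}f,\qquad t_0=1 .$$
The coefficient is $O(\delta^{\omega j+l+r})$ in $L^q$. The terms with $0<\omega j+l+r<p+1$ belong to $\cN$. Taylor's formula and Lemma \ref{lem-f} therefore give
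$$\cT f^*=f+\sum_r\theta_r^*v_r+r_n',$$
where $\theta^*=O(\delta)$ and $[r_n']_{a/2}=O(\delta^{p+1})$ in every $L^q$.

Let $F_{\rm pil}$ be the empirical law of the pilot observations. By the choice of $\psi_r$,
$$\hat\theta_r-\theta_r^*=\int\psi_r\Big(\frac{x-\tilde\mu}{\tilde\sigma}\Big)\,d(F_{\rm pil}-F^*)(x)+\int\psi_rr_n' .$$
Replace $(\tilde\mu,\log\tilde\sigma)$ in the first integral by a fixed point of $[-1,1]^2$. That integral, and its derivatives of order at most two with respect to this point, are then $O(\ell^{-1/2})$ in $L^q$. This follows from (\ref{redpsi}), (\ref{samp}) and the fact that the number of outliers is $O(\sqrt n)$ in $L^q$. By Sobolev's inequality the same bound holds for the supremum over $[-1,1]^2$.

Hence $\zeta:=\hat\theta-\theta^*=O(\ell^{-1/2})$ and $\hat\theta=O(\delta)$ in $L^q$. In particular $P(\cG)\to1$. For $|\theta|\le1$ we have
$$f_\theta\ge cf,\qquad \Big[f_\theta-f-\sum_r\theta_rv_r\Big]_{a/2}\le C|\theta|^{2p}.$$
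Finally, $\hat f=\cT^{-1}f_{\hat\theta}$, $[\cT^{-1}v_r-v_r]_a\le C\delta$ and $2p\ge p+1$. The assertions follow.
\end{proof}

\subsection{Positions inside the cells}

Let $\hat A_j=(\hat x_{j-1},\hat x_j]$ be the preimage of the $j$th cell under $\hat F$. Let $n_1$ be the number of clean main indices. Let $\cP$ be the $\sigma$-field generated by $n_1$, the pilot set and its observations, and the positions, labels and values of the outliers. Then $\hat f$ and $\cG$ are $\cP$-measurable. Note that $\cP$ does not reveal which clean indices are main and which are spare. List the clean main observations in random order as $X_1',\dots,X_{n_1}'$.

\begin{prop}\label{prop-cells}
Replace each $\hat F(X_i')$ by an independent uniform point of its cell. This changes the joint law of $\cP$ and $(\hat F(X_i'))_{i\le n_1}$ by $o(1)$ in total variation.
\end{prop}

\begin{proof}
Condition on $\cP$ and on the cells containing $X_1',\dots,X'_{n_1}$. Let $\mathcal K$ be the relative entropy of the conditional law of $(X_i')$ with respect to the product of the normalized restrictions of $\hat f$ to the corresponding sets $\hat A_j$. By Pinsker's inequality it suffices to show that $\E[1_\cG\mathcal K]\to0$.

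For a density $\lambda$ define
$$\mathcal E(\lambda)=\sum_j\inf_{t>0}\int_{\hat A_j}\Big(\lambda\log\frac\lambda{t\hat f}-\lambda+t\hat f\Big).$$
The $j$th term is $\lambda(\hat A_j)$ times the relative entropy between the normalized restrictions of $\lambda$ and $\hat f$ to $\hat A_j$. The functional $\mathcal E$ is convex, since the integrand is jointly convex in $(\lambda,t)$.

Relative entropy with respect to a product measure is at most the sum of the expected relative entropies of each coordinate given all the others. This is the tensorization of entropy \cite{BGL}. By exchangeability,
$$\E[1_\cG\mathcal K]\le n\,\E[1_\cG\,\mathcal E(\lambda)],$$
where $\lambda$ is the conditional density of $X'_{n_1}$ given $\cP$ and $X'_1,\dots,X'_{n_1-1}$.

Let $H$ consist of the clean spare indices and the index of $X'_{n_1}$. Given $H$, the sequence $(X_i)$, $\cP$ and the indices of $X_1',\dots,X'_{n_1-1}$, the index of $X'_{n_1}$ is uniform on $H$. The conditioning variables which define $\lambda$ involve no $X_j$ with $j\in H$. By (\ref{cond}), $\lambda$ is therefore the conditional expectation of
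$$p_H=\frac1{|H|}\sum_{j\in H}p_j .$$
Convexity gives $\E[1_\cG\mathcal K]\le n\,\E[1_\cG\,\mathcal E(p_H)]$. Since $x\log(x/y)-x+y\le(x-y)^2/y$,
\begin{equation}\label{chi}
\mathcal E(p_H)\le\sum_j\inf_{t>0}\int_{\hat A_j}\frac{(p_H-t\hat f)^2}{t\hat f}.
\end{equation}

Given its size, $H$ is a uniformly chosen subset of $\{1,\dots,n\}$, independent of $(X_i)$. Combine (\ref{samp}), (\ref{gain}), (\ref{red}) and Lemma \ref{lem-fit}, with $a$ small. We get
\begin{equation}\label{key}
\E\big[1_\cG\,|(p_H-\hat f)^{(j)}(x)|^q\big]\le C\ell^{-q/2}f(x)^{1+\eta},\qquad j\le2,\quad q=2,4 .
\end{equation}

Put $R=(\log K)^{1/3}$. On $\cG$ we have $\hat f\ge K^{-o(1)}$ on $[-R-1,R+1]$. Hence every $\hat A_j$ which meets $[-R,R]$ has length at most $K^{-1+o(1)}$.

The sets $\hat A_j$ not contained in $[-R,R]$ thus lie in $\{|x|>R-1\}$. For them take $t=1$ in (\ref{chi}). By (\ref{key}), their contribution to $n\,\E[1_\cG\mathcal E(p_H)]$ is at most
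$$\frac C\kappa\int_{|x|>R-1}f(x)^\eta e^{ax^2}dx\le Ce^{-cR^2}\log K\to0 .$$

For the other sets let $\phi=p_H/\hat f-1$ and $\phi^*=\sup_{[-R,R]}(|\phi|+|\phi'|)$. By (\ref{key}) and Sobolev's inequality, $\|\phi^*1_\cG\|_4\le\ell^{-1/2}K^{o(1)}$. Take $t=\max(1/2,\,1+\phi(\hat x_j))$. On $\hat A_j$,
$$|1+\phi-t|\le K^{-1+o(1)}\phi^*+2(\phi^*)^2 .$$
The contribution of these sets is therefore at most
$$Cn\big(\ell^{-1}K^{-2+o(1)}+\ell^{-2}K^{o(1)}\big)\to0 .\qedhere$$
\end{proof}

\subsection{The cell counts}

Put $\varpi=\E M_0^c=(1-2\kappa)(1-\pi_n)$ and $X_i^-=X_i-c_0\epsilon_i$. By (A2), $c_0\ne0$. Let $f_0$ be the density of $c_0\epsilon_0$. For bounded $g$, let $\bar g(y)=\E g(y+c_0\epsilon_0)$. As in \cite{Wu}, we use the decomposition
\begin{equation}\label{mart}
M_i^cg(X_i)=\big[M_i^cg(X_i)-\varpi\bar g(X_i^-)\big]+\varpi\bar g(X_i^-),
\end{equation}
whose first terms are martingale differences. By (A1) and the Cauchy--Schwarz inequality, for each $l$,
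\begin{equation}\label{gbar}
\|\bar g^{(l)}\|_\infty\le C\|g\|_\infty,\qquad \E\bar g^{(l)}(X_0^-)^2\le C\int g^2f,\qquad \E\bar g^{(l)}(X_0^-)=(-1)^l\int gf^{(l)} .
\end{equation}

\begin{lem}\label{lem-counts}
The following statements hold.
\begin{itemize}
\item[(i)] $\Sigma_n\le CI$.
\item[(ii)] $\max_j|N_j/n-\varpi/K|=O_P(n^{-\gamma})$.
\item[(iii)] $\hat\Sigma-\Sigma_n$ is negligible.
\item[(iv)] The total variation distance between the law of $\xi+sZ$ and $N(d_n,\Sigma_n+s^2I)$ tends to $0$.
\end{itemize}
\end{lem}

\begin{proof}
For a unit vector $u$ put $g_u(x)=\sqrt K\langle u,\Pi e(F(x))\rangle$. Then $\int g_u^2f\le1$. By the definition of $\Pi$,
\begin{equation}\label{rank}
\int g_uf^{(l)}=0,\qquad 0\le l\le p .
\end{equation}
Use (\ref{mart}) and (\ref{gbar}), and apply Lemma \ref{lem-mom} to the linear sequence $X_i^-$ with $r=p+1$. We get $\|\sum_{i\le b}M_i^cg_u(X_i)\|_2^2\le Cb$, which is (i).

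\smallskip\noindent{\it Removing the estimated parameters.} Let
$$W_n(x)=\sqrt n\,\Big[\frac1{n\varpi}\sum_{i\le n}M_i^c1_{\{X_i\le x\}}-F^*(x)\Big].$$
Split $W_n$ according to (\ref{mart}). Lemma \ref{lem-mom} applies, with $r=p+1$, to
$$G(y,\epsilon)=\int_{-\infty}^{x-y+c_0\epsilon_0}f_0-F(x)-\sum_r\varphi_r(y)F^{(r)}(x)$$
and to its $x$-derivative. So the smooth part of $W_n$ and its derivative are bounded in $L^q$, uniformly in $x$. For the martingale part use Rosenthal's inequality and the boundedness of $f_0$. We obtain $\|W_n(x)\|_q\le C$ and, for $|x-y|\le1$,
\begin{equation}\label{mod}
\|W_n(x)-W_n(y)\|_q\le C_q\big(|x-y|^{1/2}+n^{1/q-1/2}\big).
\end{equation}

Let $x_j=F^{-1}(j/K)$, $0<j<K$. By Lemma \ref{lem-f}, $f\ge K^{-C}$ on $[x_1-1,x_{K-1}+1]$. By Lemma \ref{lem-fit}, $\sup|\hat F-F|=O_P(\delta)$. Hence, with probability tending to $1$,
\begin{equation}\label{quant}
\max_j|\hat x_j-x_j|\le n^{-\gamma}.
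\end{equation}
Apply (\ref{mod}), with $q$ large, on grids of mesh $1/n$ covering the intervals $|y-x_j|\le n^{-\gamma}$. Interpolate between grid points by monotonicity of the counting function. After decreasing $\gamma$, this gives $\max_j|W_n(\hat x_j)-W_n(x_j)|=O_P(n^{-\gamma})$.

The number of clean main points in the $j$th cell is $n\varpi[F^*(\hat A_j)+n^{-1/2}W_n(\hat A_j)]$, where functions are evaluated on intervals by taking increments. Since $\hat F(\hat A_j)=1/K$, Lemma \ref{lem-fit} and (\ref{quant}) give, uniformly in $j$,
$$F^*(\hat A_j)=\frac1K-\sum_r\zeta_r\int_{A_j}v_r+O_P(n^{-1/2-\gamma}).$$
The projection $\Pi$ annihilates the first two terms. It also annihilates $(F^*(A_j))_j$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, (\ref{alt}) and (\ref{quant}), the number of main outliers in the $j$th cell is
\begin{equation}\label{out}
(1-2\kappa)n\pi_n\int_{A_j}g_n+O_P(n^{1/2-\gamma}),
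\end{equation}
uniformly in $j$. These estimates prove (ii). They also show that
\begin{equation}\label{xi}
\xi-d_n-\frac1{\sqrt n}\sum_{k\le J}B_k\ \hbox{ is negligible,}\qquad B_k=\sqrt K\sum_{(k-1)b<i\le kb}M_i^c\,\Pi e(F(X_i)).
\end{equation}
Here the incomplete last block contributes at most $b\sqrt{K/n}$.

By (\ref{quant}) and (\ref{alt}), the proportion of indices with $M_ie(U_i)\ne M_i^ce(F(X_i))$ is $O_P(Kn^{-\gamma})$. Therefore
\begin{equation}\label{Sig}
\hat\Sigma-\frac1{bJ}\sum_{k\le J}B_kB_k^T=O_P(K^2bn^{-\gamma}).
\end{equation}

\smallskip\noindent{\it Coupling with independent blocks.} For $i$ in the $k$th block, form $\tilde X_i$ by replacing the innovations $\epsilon_t$, $t\le(k-1)b$, with independent copies. Use a fresh set of copies for each block. The resulting vectors $\tilde B_k$ are i.i.d., with mean zero and covariance $b\Sigma_n$. We claim that for $L\le J$,
\begin{equation}\label{block}
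\Big\|\sum_{k\le L}(B_k-\tilde B_k)\Big\|_2^2\le K^C\,Lb\cdot b^{-\gamma}.
\end{equation}
It suffices to consider $g=g_u$. Let $\tau_i\in\{1,\dots,b\}$ be the position of $i$ in its block. Then $\|X_i-\tilde X_i\|_2\le C\tau_i^{-D/2}$. Decompose both sums by (\ref{mart}), including all the copies in the filtration.

The function $g$ is a step function with at most $K$ jumps, and $|g|\le\sqrt K$. Since $f_0$ is bounded, the difference of the $i$th martingale terms has variance at most $K^C\tau_i^{-D/2}$.

The difference of the smooth parts is $\varpi S$, where $S=\sum_i[\bar g(X_i^-)-\bar g(\tilde X_i^-)]$. Regard $S$ as a function of all the innovations and their copies. By (\ref{gbar}) and (\ref{rank}), $\E\nabla^lS=0$ for $l\le p$. Thus $p+1$ applications of (\ref{LSI}) give $\E S^2\le C\,\E|\sum_i\Delta_i|^2$, where
$$\Delta_i=\bar g^{(p+1)}(X_i^-)\,\alpha_i^{\otimes(p+1)}-\bar g^{(p+1)}(\tilde X_i^-)\,\tilde\alpha_i^{\otimes(p+1)}$$
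and $\alpha_i,\tilde\alpha_i$ now denote the coefficient vectors of $X_i^-,\tilde X_i^-$. Each inner product of one of $\alpha_i,\tilde\alpha_i$ with one of $\alpha_j,\tilde\alpha_j$ is at most $\bar\rho_{i-j}$ in absolute value. Also $\|\Delta_i\|_2\le K^C\tau_i^{-D/2}$. Hence
$$|\E\langle\Delta_i,\Delta_j\rangle|\le K^C\min\big(\tau_i^{-D/2},\,(1+|i-j|)^{-D(p+1)}\big).$$
Since $D(p+1)>1$, the sum over $j$ is at most $K^C\tau_i^{-\gamma}$. Summing over $i$ proves (\ref{block}).

\smallskip\noindent{\it Conclusion.} By (i) and by (\ref{block}) with $L=1$, the quantity $b^{-1}\E|B_kB_k^T-\tilde B_k\tilde B_k^T|$ is negligible, uniformly in $k$. The i.i.d.\ average $(bJ)^{-1}\sum_k\tilde B_k\tilde B_k^T$ is within $O_P(KbJ^{-1/2})$ of $\Sigma_n$. With (\ref{Sig}) this proves (iii).

For every Borel set $A$, the function $x\mapsto P(x+sZ\in A)$ has first and third derivatives bounded in operator norm by a constant depending only on $s$. By (\ref{xi}) and (\ref{block}), we may therefore replace $\xi$ in (iv) by $d_n+n^{-1/2}\sum_k\tilde B_k$. Lindeberg's method replaces the $\tilde B_k$ by Gaussian vectors, at a cost of at most $CJ(b\sqrt{K/n})^3$. Finally, $Jb/n=1+O(b/n)$. This proves (iv).
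\end{proof}

\subsection{Proof of Theorems \ref{thm-null} and \ref{thm-alt}}

The bound on $\Sigma_n$ is Lemma \ref{lem-counts}(i). Put
$$\Gamma^0=(\Sigma_n+s^2I)^{-1/2}(\xi+sZ).$$
Given everything except $Z$, both $\Gamma$ and $\Gamma^0$ are Gaussian. The covariance of $\Gamma^0$ lies between $cI$ and $I$. Since $|d_n|\le C\sqrt K$, we have $|\xi|=O_P(K)$. By Lemma \ref{lem-counts}(iii), the two conditional means and the two conditional covariances differ by negligible amounts. So we may use $\Gamma^0$ in place of $\Gamma$, at a cost $o(1)$ in total variation for the joint law with the data and the labels. After this replacement, $N^*$ is a function of $N$ and $Z$ only. By Lemma \ref{lem-counts}(iv), the law of $\Gamma^0$ is within $o(1)$ of $N(w_n,I)$.

Write $N^*(z)$ for the counts which Step 3 produces from a vector $z$. If $z$ is standard normal, its coefficients $z_B$ are i.i.d.\ standard normal. So $N^*(z)$ is then exactly multinomial, with $m$ trials and equal probabilities. Tusn\'ady's inequality \cite{BM} states that
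$$\big|N^*_{B'}-\tfrac12N_B^*-\tfrac12z_B\sqrt{N_B^*}\big|\le1+z_B^2/8 .$$
Suppose $|z|\le K$. Induction over the dyadic levels gives $\sqrt{N^*_B}=\sqrt{m|B|/K}+O(K^C)$, and then
\begin{equation}\label{kmt}
\sqrt{K/m}\,\big(N_j^*(z)-m/K\big)=z_j-\frac1K\sum_lz_l+O(K^Cm^{-1/2}).
\end{equation}
As $|w_n|\le C\sqrt K$, the condition $|\Gamma^0|\le K$ holds with probability tending to $1$. By (\ref{kmt}) and Lemma \ref{lem-counts}(ii), uniformly in $j$,
$$KN_j^*/n=1-3\kappa+o_P(\kappa),\qquad KN_j/n=1-2\kappa+o_P(\kappa).$$
Together with $P(\cG)\to1$, this proves the first assertion of Theorem \ref{thm-alt}.

We next identify the law of $N^*$. The coordinates of $w_n$ sum to zero, because $w_n$ is in the range of $\Pi$. Let $L_n$ be the likelihood ratio of the multinomial law with probabilities $K^{-1}(1+\sqrt{K/m}\,w_{n,j})$ with respect to the multinomial law with equal probabilities. By (\ref{kmt}), uniformly for $|z|\le K$,
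$$\log L_n(N^*(z))=\langle w_n,z\rangle-\tfrac12|w_n|^2+o(1).$$
Now $L_n(N^*(z))$ is a probability density with respect to $N(0,I)$. Its ratio to the density of $N(w_n,I)$ tends to $1$ in probability under the latter law. The two laws are therefore within $o(1)$ in total variation. It follows that the law of $N^*$ is within $o(1)$ of the law of the cell counts of $m$ i.i.d.\ variables with density $1+h_n/\sqrt m$.

Finally, by Proposition \ref{prop-cells}, at a further cost $o(1)$ we may suppose that the clean main values are independent and uniform in their cells, given $\cP$ and those cells. This does not change the law of $(N,Z)$. The retained outliers are redrawn in the same way by hypothesis. On the event that the rule does not fail, the resulting sample then consists, given $N^*$, of $N_j^*$ independent uniform points in the $j$th cell, for each $j$. An i.i.d.\ sample from the step density $1+h_n/\sqrt m$ has the same conditional law given its counts. This proves Theorem \ref{thm-alt}. For $\pi_n=0$ there are no outliers and $h_n=0$, which gives Theorem \ref{thm-null}.\qed

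\subsection{Proof of Corollary \ref{cor} and of Example \ref{ex}}

The statement about the level follows from Theorem \ref{thm-null}.

For (a), let $H$ be the true marginal distribution function, with mean $\mu$ and variance $\sigma^2$. By the ergodic theorem, $(\tilde\mu,\tilde\sigma)\to(\mu,\sigma)$ in probability. If the rule does not fail, then $|\hat\theta|\le1/\log n$, so $\hat F$ is uniformly within $o_P(1)$ of $F((\cdot-\mu)/\sigma)$. Deleting $o(n)$ points changes an empirical distribution function by $o(1)$. Hence, unless the rule fails, the Kolmogorov distance of the retained sample from the uniform law is
$$\sup_x|H(x)-F((x-\mu)/\sigma)|+o_P(1),$$
and the first term is positive.

For (b), identify $u\in\R^K$ with the step function equal to $\sqrt Ku_j$ on the $j$th cell. Cell averages of square integrable functions converge in $L^2[0,1]$. Hence $d_n/\tau$ converges to the projection $d_\infty$ of $(g/f)\circ F^{-1}$ onto the orthogonal complement of the constants and the functions $(v/f)\circ F^{-1}$, $v\in\cN$. By assumption $d_\infty\ne0$. Since $0\le\Sigma_n\le CI$,
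$$\langle h_n,d_n\rangle\ge c\|d_n\|_2^2,\qquad\|h_n\|_2\le\|d_n\|_2/s .$$
Take a $C^1$ function $\chi$ sufficiently close to $d_\infty$ in $L^2$. Then $\liminf_n\langle h_n,\chi\rangle\ge c\tau$. Integration by parts gives
$$\liminf_n\ \sup_u\Big|\int_0^uh_n\Big|\ge c\tau,$$
with $c$ independent of $\tau$.

By Theorem \ref{thm-alt} and the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical process of the sample with redrawn outliers is $\int_0^uh_n+O_P(1)$, where the asymptotic bound on the last term does not depend on $\tau$. Redrawing changes this process by at most $m^{-1/2}$ times the largest number of main outliers in a cell. This is $o_P(1)$ by (\ref{out}), and (b) follows.

For Example \ref{ex}, let $u=n^{-q}$. Lemma \ref{lem-fit} holds for every small $a$, so
$$\hat F^{-1}(1-u)=(1+o_P(1))\sqrt{2q\log n}.$$
By (\ref{DJ}) and the first assertion of Theorem \ref{thm-alt}, with probability tending to $1$ at least $n^\gamma\sqrt{mu}$ retained outliers have $U_i>1-u$.

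Since $\sup|h_n|\le CKn^{1/2-\alpha}$, the sample with redrawn outliers has $mu+O_P(\sqrt{mu})$ points above $1-u$. The expected number of redrawn outliers among them is at most $Kn\pi_nu=o(\sqrt{mu})$. Thus the retained sample has at least $mu+\frac12n^\gamma\sqrt{mu}$ points above $1-u$, with probability tending to $1$. Its higher criticism statistic is then at least $n^\gamma/2$, whereas the i.i.d.\ critical values are $O(\sqrt{\log\log n})$; see \cite{DJ}.\qed

\end{document}
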